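# UNDETECTABLE QUANTIZATION: BITS PER WEIGHT FOR FIXED-DEPTH GENERATIVE NETWORKS WITH GAUSSIAN OUTPUT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many bits per weight a quantized generative network must store so that no test, on any prompts, distinguishes it from the original with advantage above $\varepsilon$. We consider networks of fixed depth, large width $d$ and bounded spectral norms. They are evaluated $N$ times with Gaussian noise added to each output, as in a stochastic diffusion sampler. A secret random seed is not counted as storage, and inference uses exact arithmetic.

Fix $N$ and the noise level, let $\varepsilon$ lie between $e^{-d^{1/8}}$ and a small constant, and put $\ell=\log_2(\sqrt d/\varepsilon)$. Deterministic storage needs $\ell\pm O(1)$ bits per weight in the worst case. We give a data-free randomized scheme that needs only $\frac12\log_2\ell+O(1)$ bits for SiLU, GELU and tanh networks. We also prove lower bounds against all codes, on a one-layer network with prompt-supplied keys. For SiLU our rate is optimal up to an additive constant, while for ReLU every code needs $\ell-O(\log\ell)$ bits. For any Lipschitz activation, the optimal rate is the logarithm of its bandwidth at accuracy $\varepsilon/\sqrt d$, up to $O(\log\ell)$ bits and powers of $\ell$ in that accuracy.

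## 1 INTRODUCTION

Weight memory limits where large image generators can run, and quantization is the usual remedy. A user of the quantized model would like it to behave like the original, including on prompts that were unknown when it was quantized.

*De-biasing Diffusion* [DB] approaches this goal without calibration data. It argues that the bias of quantization can matter more than its mean square error. It proposes *stochastic weights*, which keep a few additional bits and are rounded afresh at each step. It also examines letting quantization noise replace the noise of the sampler.

These ideas leave a basic question open. If randomness is used as well as possible, how many stored bits make the quantized model statistically indistinguishable from the original?

Unbiased weights do not settle the question. Activations turn zero-mean noise into bias. Linear layers give the noise a covariance that depends on the discarded full-precision weights. A test can accumulate either defect over all output coordinates.

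In this work, we remove both defects for analytic activations, up to an exponentially small error. The quantization noise becomes the Gaussian noise that the sampler was going to add anyway. We then show that no code can achieve the same saving for ReLU. Tab. 1 summarizes the results.

Table 1: Optimal bits per weight for a fixed number of evaluations and fixed output noise, with $\ell=\log_2(\sqrt d/\varepsilon)$, large $d$, and $e^{-d^{1/8}}\le\varepsilon\le\varepsilon_0$. Upper bounds hold for every network of Sec. 3.1 with the given activation. Lower bounds hold for the network in Eq. (1).

| Activation | Deterministic storage | Randomized storage |
|---|---|---|
| ReLU | $\ell\pm O(1)$ | $\ell\pm O(\log\ell)$ |
| ELU | $\ell\pm O(1)$ | $\frac12\ell\pm O(\log\ell)$ |
| SiLU | $\ell\pm O(1)$ | $\frac12\log_2\ell\pm O(1)$ |

SiLU and ReLU are often treated as interchangeable, yet their optimal bit widths are exponentially far apart. Our theorems also cover a growing number $N$ of adaptive evaluations. The SiLU scheme then costs a further $\frac12\log_2N$ bits, and every code needs at least that many, up to a constant.

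## 2 RELATED WORKS

Stochastic rounding was brought to network training by Gupta et al. (2015), and [DB] applies it to diffusion inference. The analysis in [DB] compares trajectories under simplifying assumptions. We instead compare output laws. The bits stored in [DB] are a deterministic function of the weights, so that method falls under deterministic storage in Tab. 1.

He et al. (2023) and Ryu et al. (2026) estimate statistics of the quantization error and adjust the sampler to compensate. Our construction uses no calibration and controls the entire law. Ordentlich & Polyanskiy (2024) determine optimal rates for quantized matrix products under squared error, which is a different criterion.

Channel simulation makes a quantization error follow a prescribed law; see Flamich & Gündüz (2026) for a survey. Havasi et al. (2019) use it to store noisy weights. Lemma 1 below combines a known Gaussian dither (Agustsson & Theis, 2020; Hegazy & Li, 2022) with standard Gaussian splitting. Our task is to recover the output law of the *original* network from such weights.

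Lou et al. (2024; 2025) transform one statistical model into another by constructing a signed kernel and controlling its negative part, including for Gaussian sources. Lemma 2 follows this strategy, with the imaginary-noise identity of Stefanski (1989). We prove the version that our rate needs, in which the noise grows by only a constant factor.

Our lower bound uses two priors separated by a nonsmooth function, as in Lepski et al. (1999) and Cai & Low (2011). It also uses the two-replica calculation for random projections of Diaconis & Freedman (1984).

The baseline for our problem is the standard perturbation bound, included in Proposition 3. We are not aware of an earlier doubly logarithmic storage bound for deep networks under this criterion, or of matching lower bounds for randomized codes.

## 3 PRELIMINARIES

### 3.1 NETWORKS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A network is a fixed directed acyclic graph with $m$ nodes, each holding a vector in $\mathbb R^d$. Given earlier nodes $x,x'$, a node is one of the following:

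- an *input*, supplied by the query;
- a *weight node* $Wx$, where $W$ is a learned $d\times d$ matrix with $\|W\|\le1$;
- a *key node* $Ux$, where $\|U\|\le1$ and $U$ is fixed or supplied by the query;
- a *sum* $x+x'$;
- an *activation* $\phi(x)$, applied coordinatewise, where $\phi$ is $\Lambda$-Lipschitz.

This includes residual MLPs with long skip connections and conditioning at every layer. Linear activations allow larger constant norms. Key nodes model inner products with prompt tokens.

Inputs from which a weight node can be reached must have norm at most $\sqrt d$. The argument of every weight node then has norm at most $A\sqrt d$ for a constant $A$. The last node is denoted by $f(\mathbf W;q)$, where $\mathbf W$ lists the learned matrices and $q$ is the query.

All lower bounds use the *probe network*
$$f(W;x,U,b)=\phi(UWx+b).\tag{1}$$

Constants $c,C,\varepsilon_0>0$, and the meaning of "large $d$", may depend on the graph, its activations and $\Lambda$.

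### 3.2 NOISY EVALUATIONS AND DIFFUSION SAMPLERS

The full-precision model answers a query with
$$f(\mathbf W;q)+\sigma Z,\qquad \sigma\in(0,1],\tag{2}$$
where $Z$ is a fresh standard Gaussian vector.

Consider a sampler with updates
$$X_{t+1}=\alpha_tX_t+\Delta_t f(\mathbf W;q_t)+s_tZ_t,\qquad s_t\ge\sigma|\Delta_t|,$$
where $q_t$ is an admissible query computed from the prompt and the past. Each update can be made from one answer (2). Thus $n$ images of $T$ steps each use $N=nT$ adaptive queries. For a one-step generator, the answers are the images themselves.

### 3.3 MEASURING INDISTINGUISHABILITY

A *code of rate $R$* has a random seed $S$, independent of the weights. Its encoder stores a fixed-length string $M=M(\mathbf W,S)$ of at most $R$ bits per weight. Its decoder answers queries using $M$, $S$ and the history. All randomness of the code is included in $S$.

An *observer* knows $\mathbf W$ and the code, but not $S$ or $M$. It makes $N$ adaptive queries. The code is *faithful* if, for every $\mathbf W$ and every observer, the transcript is within $\varepsilon\le1/2$ in total variation (TV) of the transcript produced by (2).

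Let $R^*$ be the least rate of a faithful code. Let $R_{\rm det}$ be the least rate when $M$ may not depend on $S$; the decoder may still be randomized. We write
$$L=\ln\frac{Nd}{\sigma\varepsilon},\qquad B=\log_2\frac{\sqrt{Nd}}{\sigma\varepsilon}.$$

### 3.4 SMOOTHNESS OF AN ACTIVATION

A real function is *$(a,\Lambda)$-regular on an interval $I$* if it extends holomorphically to $\{z:\operatorname{dist}(z,I)<a\}$ with derivative bounded by $\Lambda$. SiLU, GELU, softplus and tanh are $(1,\Lambda)$-regular on $\mathbb R$ for a constant $\Lambda$.

For other activations we use a standard frequency decomposition. Fix an even function $v$ whose Fourier transform is smooth, equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Choosing $\hat v$ of Gevrey order 2 ensures $|v(z)|\le Ce^{-c\sqrt{|z|}}$. Set
$$v_\omega(z)=\omega v(\omega z),\qquad \psi_\omega=v_{2\omega}-v_\omega,\qquad \beta(\omega)=\|\phi*\psi_\omega\|_\infty .$$
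Then $0\le\hat\psi_\omega\le1$, with support in $\omega\le|\xi|\le4\omega$. Since $\phi$ is Lipschitz and $\int\psi_\omega=0$, we have $\beta(\omega)\le C/\omega$.

The *bandwidth* $\Omega(\delta)$ is the least $\omega\in\{1,2,4,\dots\}$ such that $\beta(2^j\omega)\le\delta$ for all $j\ge0$.

## 4 ABSORBING QUANTIZATION NOISE

**Theorem 1.** *Let $d$ be large, $L\le d/8$ and $a\in(0,1]$. Suppose each activation is within $c\sigma\varepsilon/\sqrt{Nd}$, in supremum norm, of a function that is $(a,\Lambda)$-regular on $\mathbb R$. Then*
$$R^*\le\frac12\log_2\Big(\frac N{\sigma^2}+\frac{NL}{a^2}\Big)+C.\tag{3}$$

A *copy* of a vector $x$ at level $s$ is a sample from $\mathcal N(x,s^2I)$. A copy of a matrix $W$ at level $s$ is $W+sd^{-1/2}G$, where $G$ has independent standard Gaussian entries.

Adding noise raises the level of a copy. A copy $Y$ at level $s$ can also be *split*. For independent standard Gaussians $G_1,\dots,G_J$ with average $\bar G$, the vectors
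$$Y+s\sqrt J\,(G_j-\bar G),\qquad j=1,\dots,J,\tag{4}$$
are independent copies at level $s\sqrt J$, as their covariances show. The same holds for matrices.

Our decoder never computes the exact value of a hidden node. It maintains a copy of that value, which requires three operations. Their proofs, and that of Theorem 1, are in Appendix A.

### 4.1 GAUSSIAN STOCHASTIC WEIGHTS

Each weight is stochastically rounded once, with a random step size. The decoder subtracts the dither and applies (4).

**Lemma 1.** *Let $J\ge1$ be an integer and $s\in(0,1]$. A matrix with $\|W\|\le1$ can be stored in $\frac12\log_2(J/s^2)+8$ bits per entry so that the decoder obtains $J$ independent copies at level $s$, up to joint TV error $2^{-d^2}$.*

### 4.2 ACTIVATIONS

Applying $\phi$ to a copy gives a biased and non-Gaussian result. Averaging over an imaginary perturbation corrects the whole law, but produces a signed kernel. We show that its negative part is exponentially small.

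**Lemma 2.** *Let $\phi$ be $(a,\Lambda)$-regular on $I$, and let $0<s\le a/8$. There is a randomized map that, for every $h\in I$, turns a copy of $h$ at level $s$ into a copy of $\phi(h)$ at level $10\Lambda s$, up to TV error $Ce^{-ca^2/s^2}$.*

### 4.3 LINEAR LAYERS

Multiplying a copy by $W$ gives noise of covariance $s^2WW^\top$, which the decoder does not know. We generate noise with the complementary covariance, using only noisy products with $W$ and $W^\top$.

**Lemma 3.** *Let $\|W\|\le1$ and $|x|\le A\sqrt d$, and let the integer $n\ge1$ satisfy $16(n+1)s^2\le1$. From one copy of $x$ and two copies of $W$, independent and at level $s$, one can produce a copy of $Wx$ at level $s\sqrt{(A+2)^2+17/3}$. The TV error is at most $C(\sqrt d\,4^{-n}+ne^{-d/2})$.*

The resulting decoder uses $O(L)$ matrix-vector products per weight node and one scalar draw per activation coordinate.

## 5 THE LIMITS OF DE-BIASING

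The following bounds allow arbitrary vector quantizers and unlimited computation. We say that $\phi$ *rises* if $\phi(z')-\phi(z)\ge(z'-z)/2$ for all $z'\ge z\ge0$. ReLU, ELU, SiLU and GELU all rise.

**Theorem 2.** *Consider the probe network with large $d$, $L\le d^{1/7}$ and $\varepsilon\le\varepsilon_0$.*

*(i) If $\omega\ge1$ satisfies*
$$\beta(\omega)\ge\frac{L^3\varepsilon}{\sqrt d}\Big(\frac\sigma{\sqrt N}+\frac1\omega\Big),\tag{5}$$
*then $R^*\ge\log_2\omega-\frac12\log_2L-C$.*

*(ii) If $\phi$ rises, then $R^*\ge\frac12\log_2(N/\sigma^2)-C$.*

The proof is in Appendix B. Whatever the encoder stores, the decoder's uncertainty about a random pre-activation is smooth at scale $2^{-R}$. The decoder therefore cannot reproduce frequencies of $\phi$ far above $2^R$.

**Proposition 3.** *Every network has $R^*\le R_{\rm det}\le B+C$. The probe network with a rising activation and $\varepsilon\le\varepsilon_0$ has $R_{\rm det}\ge B-C$.*

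**Corollary 4.** *Let $d$ be large, $L\le d^{1/7}$ and $\varepsilon\le\varepsilon_0$. The upper bounds below hold for all networks with the stated activation. The lower bounds hold for the probe network.*

*(a) For SiLU,*
$$\tfrac12\log_2(N/\sigma^2+L)-C\le R^*\le\tfrac12\log_2(N/\sigma^2+NL)+C.$$

*(b) For ReLU, $B-\frac72\log_2L-C\le R^*\le B+C$.*

*(c) Fix $N$ and $\sigma$, and let constants depend on them. For every Lipschitz activation,*
$$\log_2\Omega\Big(\frac{2L^3\varepsilon}{\sqrt d}\Big)-\tfrac12\log_2L-C\le R^*\le\log_2\Omega\Big(\frac{\varepsilon}{L^2\sqrt d}\Big)+\tfrac12\log_2L+C.$$
*In particular, ELU has $R^*=\frac12B\pm O(\log L)$.*

The two sides of (a) agree up to a constant when $N$ is bounded, and also for all $N$ when $\sigma^2\le1/L$. They always agree within $\frac12\log_2L+O(1)$. Proposition 3 and Corollary 4 are proved in Appendix C.

## 6 CONCLUSION

For analytic activations, unbiased quantization can be completed into a simulation of the full-precision output law. The stored precision then depends only doubly logarithmically on the width and the accuracy. This requires randomizing the stored bits themselves: randomness at inference alone does not suffice. For ReLU, no code improves on deterministic storage by more than a lower-order term in the worst case.

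## REFERENCES

[DB] *De-biasing Diffusion: Data-Free FP8 Quantization of Text-to-Image Models with Billions of Parameters.* Manuscript.

E. Agustsson and L. Theis. Universally quantized neural compression. NeurIPS, 2020.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

G. Flamich and D. Gündüz. Data compression with stochastic codes. arXiv:2602.07635, 2026.

S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.

M. Havasi, R. Peharz and J. M. Hernández-Lobato. Minimal random code learning. ICLR, 2019.

Y. He et al. PTQD: Accurate post-training quantization for diffusion models. NeurIPS, 2023.

M. Hegazy and C. T. Li. Randomized quantization with exact error distribution. ITW, 2022.

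O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint, 2025.

O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. Preprint, 2024.

S. Ryu, M. Salzmann and S. Javed. Q-Drift: Quantization-aware drift correction for diffusion model sampling. arXiv:2603.18095, 2026.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

## A PROOF OF THE UPPER BOUND

We use two standard Gaussian bounds throughout. A standard Gaussian vector in $\mathbb R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. A standard Gaussian matrix with at most $d$ rows and columns has norm above $3\sqrt d$ with at most the same probability.

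### A.1 PROOF OF LEMMA 1

Put $\tau=s/\sqrt{Jd}$. For each entry $w$, the seed supplies an independent uniform $\nu\in[0,1)$ and an independent step $\Delta=2\tau\chi$. Here $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^3$. Define
$$q=\lfloor w/\Delta+\nu\rfloor,\qquad \hat w=\Delta(q-\nu+\tfrac12).$$

Given $\chi$, the error $\hat w-w$ is uniform on $[-\tau\chi,\tau\chi]$. One coordinate of a standard Gaussian vector in $\mathbb R^3$ is uniform on $[-\chi,\chi]$ given its norm. Hence the errors are independent $\mathcal N(0,\tau^2)$ variables. Splitting gives the required copies.

It remains to store the integers $q$. First store each $\lfloor\sqrt d\,w\rfloor$ in signed unary. Since $\sum|w|\le d\|W\|_F\le d^{3/2}$, this takes at most $4d^2$ bits.

Given this integer and the seed, $q$ has at most $K=2+1/(\sqrt d\,\Delta)$ possible values. As $\mathbb E\chi^{-1}<1$, we have $\mathbb EK\le3\sqrt J/s$. By independence and Markov's inequality,
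$$\prod_{\rm entries}K\le(6\sqrt J/s)^{d^2}$$
except with probability $2^{-d^2}$. In that case a joint index of the $q$'s fits in the remaining space. Otherwise store an arbitrary string. $\square$

### A.2 PROOF OF LEMMA 2

Put $r=a/8$, $t=r^2/s^2\ge1$ and $s'=10\Lambda s$. Let $p_s$ denote the $\mathcal N(0,s^2)$ density, extended to complex arguments. For real $u$ with $\operatorname{dist}(u,I)\le r$, define
$$k(y\mid u)=\int_{-r}^r p_{s'}\big(y-\phi(u+iw)\big)\,p_s(w)\,dw .$$
By conjugation symmetry, $k$ is real. Its integral over $y$ is $\int_{-r}^rp_s$.

On input $u$, our map samples from the normalized positive part of $k(\cdot\mid u)$. It returns 0 if $\operatorname{dist}(u,I)>r$.

Let $Q$ be the square $|\operatorname{Re}z-u|\le r$, $|\operatorname{Im}z|\le r$. On $Q$ we have $|\operatorname{Im}\phi|\le\Lambda r$, and Cauchy's estimate gives $|\phi''|\le\Lambda/(5r)$. In particular,
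$$|p_{s'}(y-\phi(z))|\le e^{t/200}\,p_{s'}(y-\operatorname{Re}\phi(z)).\tag{6}$$

*The signed kernel has the right average.* Let $u\sim\mathcal N(h,s^2)$. Let $\zeta$ have independent $\mathcal N(0,s^2)$ real and imaginary parts. Then
$$\mathbb E\big[k(y\mid u);\,|u-h|\le r\big]=\mathbb E\big[p_{s'}(y-\phi(h+\zeta));\,|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le r\big].$$
By the mean value property, the disc $|\zeta|\le r$ contributes exactly $(1-e^{-t/2})p_{s'}(y-\phi(h))$. By (6), the rest has $L^1$ norm at most $e^{-t/2+t/200}$.

*The negative part is small.* We have $|\phi(u+iw)-\phi(u)|\le\Lambda r$. So (6) and the Gaussian tail bound give
$$\int_{|y-\phi(u)|>3\Lambda r}|k(y\mid u)|\,dy\le2e^{t/200-4t/200}.$$

Now let $|y-\phi(u)|\le3\Lambda r$, so that $|y-\phi(z)|\le5\Lambda r$ on $Q$. Write
$$k(y\mid u)=\frac1{2\pi i\,ss'}\int_{u-ir}^{u+ir}e^{\Psi(z)}dz,\qquad \Psi(z)=\frac{(z-u)^2}{2s^2}-\frac{(y-\phi(z))^2}{2s'^2}.$$
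On $Q$,
$$|s^2\Psi'(z)-(z-u)|\le r/20,\qquad |s^2\Psi''(z)-1|\le1/50 .$$
The first bound gives a real zero $z_*$ of $\Psi'$ with $|z_*-u|\le r/20$. Move the contour to the vertical segment through $z_*$.

On the two horizontal connecting segments,
$$\operatorname{Re}\Psi\le t\big(\tfrac1{800}-\tfrac12+\tfrac1{200}\big)\le-0.49t .$$
Their contribution, integrated in absolute value over the present range of $y$, is at most $Cte^{-0.49t}$.

On the vertical segment, Taylor's formula gives
$$\Psi(z_*+iw)=\Psi(z_*)-(1+\theta(w))\frac{w^2}{2s^2},\qquad|\theta(w)|\le1/50 .$$
Here $\Psi(z_*)$ is real. Using $|e^z-1|\le e^{|z|}-1$,
$$\frac1{\sqrt{2\pi}\,s}\operatorname{Re}\int_{-r}^re^{-(1+\theta)w^2/2s^2}dw\ge\int_{-r}^rp_s-\Big(\sqrt{50/49}-1\Big)>0 .$$

Thus the vertical segment contributes positively, and the negative part of $k(\cdot\mid u)$ has mass at most $Ce^{-t/100}$. Removing it and normalizing changes $k$ by at most $Ce^{-t/100}$ in $L^1$. Finally, $|u-h|>r$ has probability at most $2e^{-t/2}$. $\square$

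### A.3 PROOF OF LEMMA 3

Let $\hat W$ be a fresh copy at level at most $\eta$, and let $z$ be a vector known to the decoder with $|z|\le D\sqrt d$. Given $z$, the error $\hat Wz-Wz$ is an isotropic Gaussian of known variance at most $\eta^2D^2$. Adding noise, we obtain
$$Wz+\eta DZ,\tag{7}$$
with $Z$ standard and independent of the past. The same works for $W^\top$.

We analyze the process in which (7) is always available. It can be coupled to the actual process until a norm condition fails. All $Z$'s below are independent standard Gaussian vectors.

Put $H=WW^\top$. The first copy of $W$, with $D=A+2$, gives
$$y=W(x+sZ)+(A+2)sZ'\sim\mathcal N\big(Wx,\ s^2H+(A+2)^2s^2I\big).$$

Split the second copy into $n+1$ copies at level at most $1/4$. With $D=4$, each gives one product (7) with unit noise. Use them to compute
$$z_0=Z_0,\qquad z_j=\tfrac12W_jz_{j-1}+Z_j\quad(1\le j<n),$$
where $W_j$ alternates between $W^\top$ and $W$ and ends with $W$. Then $z=z_{n-1}$ has covariance $\sum_{j<n}(H/4)^j$.

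With the last two copies, compute
$$z'=W^\top z+Z_n,\qquad e=z-\tfrac14(Wz'+Z_{n+1}).$$
The vector $e$ is a centered Gaussian, independent of $y$. Its covariance is
$$(I-H/4)^2\sum_{j<n}(H/4)^j+\frac{H+I}{16}=\frac{17}{16}I-\frac3{16}H-E,$$
where $E=(I-H/4)(H/4)^n$ satisfies $\|E\|\le4^{-n}$.

Output $y+(4s/\sqrt3)e$. The terms linear in $H$ cancel, leaving mean $Wx$ and covariance
$$s^2\big((A+2)^2+\tfrac{17}3\big)I-\tfrac{16}3s^2E .$$
By the Gaussian KL formula and Pinsker's inequality, deleting $E$ costs at most $C\|E\|_F\le C\sqrt d\,4^{-n}$ in TV.

Every $z_j$, and also $z'$, has covariance at most $\frac73I$. So each of the $n+2$ norm conditions fails with probability at most $e^{-d/2}$. $\square$

### A.4 PROOF OF THEOREM 1

Replace the activations by their regular approximants. If their error is $\delta$, induction over the nodes shows that $f$ changes by at most $C\delta\sqrt d$ on every query. The chain rule bounds the KL divergence of the transcripts by $CN\delta^2d/\sigma^2$. For a small enough constant in the hypothesis, the TV cost is at most $\varepsilon/4$.

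Order the nodes topologically. For a large constant $C_1$ and a small constant $c_1$, define levels by
$$s_j=C_1^{\,j}s_0,\qquad s_m=\min\{\sigma,\ c_1a/\sqrt L\}.$$
Apply Lemma 1 to each learned matrix with $J=2mN$ and level $s_0$. This gives the rate (3). At TV cost $m2^{-d^2}\le\varepsilon/4$, we may treat all weight copies as exact and independent. Reserve two for each weight node in each query.

Fix a query. After processing node $j$, the decoder holds one copy for every edge from a processed node to an unprocessed node. Each is a copy of the exact value on that edge, at level $s_j$, and these copies are independent.

The next node consumes the copies on its incoming edges:

- For an input, add noise to the known vector.
- For a sum, add the two copies.
- For a key node, multiply by $U$ and add noise of covariance $s_j^2(I-UU^\top)$.
- For an activation, apply Lemma 2 independently to each coordinate.
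- For a weight node, raise its two reserved copies to level $s_j$ and apply Lemma 3 with $n=\lceil3L\rceil$.

Up to the errors in the lemmas, the result is a copy at level at most $Cs_j$, independent of the unused copies. Split it among its at most $2m$ outgoing edges, and raise all levels to $s_{j+1}$. At the last node, raise the level to $\sigma$ and answer.

For small $c_1$, the total TV error of one query is at most
$$Cm\big(de^{-3L}+Le^{-d/2}\big)\le\frac{\varepsilon}{4N}.$$
Each query uses weight copies that are independent of the previous transcript. Hence the errors add over adaptive queries, and the total is at most $\varepsilon$. $\square$

**Remark.** Lemma 2 is local. The same proof therefore covers activations that are regular only on fixed intervals, for observers whose queries keep the exact arguments in those intervals. Under this boundedness promise, it covers coordinatewise products, through $4xy=(x+y)^2-(x-y)^2$. It then also covers RMS normalization with a fixed positive offset, using the key matrix $\mathbf 1\mathbf 1^\top/d$.

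## B PROOF OF THE LOWER BOUND

### B.1 EVERY CODE LEAVES SMOOTH UNCERTAINTY

**Lemma 4.** *Let $R\ge0$ and $d\frac{R+1}{R+2}\le d'\le d$. Let $V\in\mathbb R^{d'\times d}$ and $u\in\mathbb R^{d'}$ have $\mathcal N(0,1/(9d))$ entries, and let $x\sim\mathcal N(0,I_d/9)$, all independent. If $M$ is a function of $V$ with at most $2^{Rd^2}$ values, then*
$$\mathbb E\,\Big|\mathbb E\big[e^{i\xi u^\top Vx}\mid M,u,x\big]\Big|^2\le\Gamma(\xi):=e^{-c\xi^24^{-R}}+Ce^{-cd/(R+2)} .$$

*Proof.* Draw $V'$ independently from the conditional law of $V$ given $M$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $V-V'$. The left side equals
$$\mathbb E\,e^{i\xi u^\top(V-V')x}=\mathbb E\prod_j\Big(1+\frac{\xi^2\lambda_j^2}{81d}\Big)^{-1/2}.\tag{8}$$

For any measurable set $\mathcal A$ of matrices, summing over the values of $M$ gives
$$P(V-V'\in\mathcal A)\le2^{Rd^2}\sup_{V_0}P(V\in V_0+\mathcal A).\tag{9}$$
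Indeed, given $V'$ and a message of probability $p$, the conditional probability is at most the supremum divided by $p$.

Put $r=\lfloor d/(8(R+2))\rfloor$ and $\tau=2^{-R}/K$, for a large constant $K$. Let $\mathcal A$ consist of the matrices of norm at most 2 whose singular values satisfy $\sum_{j>r}\lambda_j^2\le\tau^2d$.

The matrices of rank at most $r$ and norm at most 2 have a spectral $\tau$-net of size $(C/\tau)^{2rd}$, obtained from nets for their two factors. Hence that many Frobenius balls of radius $2\tau\sqrt d$ cover $\mathcal A$.

Write $n=dd'\ge d^2/2$. Bounding the Gaussian density by its maximum shows that any such ball has probability at most $(C\tau)^n$. Also $Rd^2\le(R+1)n$ and $2rd\le n/(2(R+2))$. So (9) is at most
$$2^{(R+1)n}(C/\tau)^{2rd}(C\tau)^n\le(C'K^{-3/4})^n\le2^{-n}.$$

Moreover, $\|V-V'\|>2$ has probability at most $2e^{-d/2}$. Outside these two events, $\sum_{j>r}\lambda_j^2>\tau^2d$.

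If $\xi^2\lambda_{r+1}^2\ge81d$, the product in (8) is at most $2^{-(r+1)/2}$. Otherwise, apply $1+z\ge2^z$, valid on $[0,1]$, to the factors with $j>r$. The product is then at most $2^{-\xi^2\tau^2/162}$. $\square$

### B.2 PROOF OF THEOREM 2(i)

From (5) and $\beta(\omega)\le C/\omega$, we get $\omega\le e^L$. Suppose that a faithful code has $\omega^24^{-R}\ge C_2L$, for a large constant $C_2$. We derive a contradiction. In this case $R\le2L$, and $L\le d^{1/7}$ gives
$$\Gamma(\omega)\le2e^{-6L}.\tag{10}$$

*Two experiments.* Choose $z_0$ with $|\phi*\psi_\omega(z_0)|\ge\beta(\omega)/2$. Put $\kappa=\|\psi_1\|_1/2$. Let $\rho_+$ and $\rho_-$ be the positive and negative parts of $\psi_\omega(\cdot-z_0)/\kappa$. Both are probability densities, since $\int\psi_\omega=0$.

Let $k=\lfloor d/(R+2)\rfloor\ge cd/L$. Give $W$, and the first $k$ rows $u_i^\top$ of $U$, independent $\mathcal N(0,1/(9d))$ entries. Let $x\sim\mathcal N(0,I/9)$ be independent of them, and set $g_i=u_i^\top Wx$.

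In experiment $\pm$, draw $\gamma_1,\dots,\gamma_k$ independently from $\rho_\pm$, and set
$$b_i=\gamma_i-g_i .$$
The other rows of $U$ and entries of $b$ are zero. Ask the query $(x,U,b)$ all $N$ times.

The weights and query are independent of the seed. They are admissible except with probability $3e^{-d/2}\le\varepsilon$; extend the code arbitrarily to that event. Averaging faithfulness shows that, in each experiment, the decoder's answers are within $2\varepsilon$ in TV of the full-precision answers.

*The decoder cannot separate the experiments.* Its answers are a function of $(S,M,U,x,b)$. We switch the $\gamma_i$ from $\rho_+$ to $\rho_-$ one at a time. For switch $i$, reveal
$$\mathcal F_i=\big(S,M,U,x,(u_j^\top W)_{j\ne i}\big).$$
Each $b_j$ with $j\ne i$ is a function of $\mathcal F_i$ and the independent variable $\gamma_j$. Let $\nu$ be the conditional law of $-g_i$ given $\mathcal F_i$. The switch therefore costs at most $\mathbb E\|\nu*\psi_\omega\|_1/(2\kappa)$ in TV.

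Condition on $S$, on the other rows $u_j$, and on their products $u_j^\top W$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of these rows. Then $V=O^\top W$ is still a Gaussian matrix, with $d'=d-k+1$ rows, and $M$ is a function of $V$.

Furthermore, $g_i$ equals $(O^\top u_i)^\top Vx$ plus a term determined by $\mathcal F_i$. Lemma 4 thus gives $\mathbb E|\hat\nu(\xi)|^2\le\Gamma(\xi)$. By Plancherel's identity,
$$\mathbb E\|\nu*\psi_\omega\|_2^2\le C\omega\,\Gamma(\omega).$$

Apply Cauchy–Schwarz on $[-e^L,e^L]$. Outside this interval use Chebyshev's inequality, since $\mathbb Eg_i^2\le1$ and $\int z^2|\psi_\omega(z)|dz\le C$. With (10), this gives
$$\mathbb E\|\nu*\psi_\omega\|_1\le C\sqrt{e^L\omega\,\Gamma(\omega)}+Ce^{-2L}\le Ce^{-2L}.$$
The $k$ switches together cost at most $\varepsilon$. Consequently, the full-precision answers in the two experiments are within $5\varepsilon$ of each other.

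*The full-precision model separates the experiments.* Average its $N$ answers. The first $k$ coordinates are independent samples of $\phi(\gamma)+\sigma N^{-1/2}Z$. Normalize one of them as
$$X=\frac{\phi(\gamma)-\phi(z_0)+\sigma N^{-1/2}Z}{\sigma N^{-1/2}+1/\omega}.$$
By (5), the two means of $X$ differ by at least $cL^3\varepsilon/\sqrt d$.

The Lipschitz bound and the decay of $\psi_1$ give $P(|X|>t)\le Ce^{-c\sqrt t}$ in both experiments. Clipping $X$ at $\pm CL^2$ therefore changes each mean by at most $e^{-2L}$. So the two laws of $X$ are at TV distance $\delta\ge cL\varepsilon/\sqrt d$.

Their $k$-fold products are at distance at least $c\min\{1,\sqrt k\,\delta\}$. To see this, replace each sample by a coin of bias $3/4$ or $1/4$, according to whether it lies in an optimal distinguishing event. The resulting head probabilities $p<p'$ lie in $[1/4,3/4]$ and differ by $\delta/2$. By Stirling's formula, the derivative of $P(\mathrm{Bin}(k,\theta)\ge\lceil kp\rceil)$ is at least $c\sqrt k$ for $p\le\theta\le p+k^{-1/2}$.

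The two experiments are thus at distance at least $c\min\{1,\sqrt L\,\varepsilon\}$. This exceeds $5\varepsilon$ for $\varepsilon\le\varepsilon_0$ and large $d$, a contradiction. $\square$

### B.3 PROOF OF THEOREM 2(ii)

We may assume $R\le2L$, since the claim is otherwise immediate. Use the same random $W$ and $x$, a single nonzero row $u^\top$ of $U$, and the first standard basis vector as $b$. Put $g=u^\top Wx$, so that $\mathbb Eg^2=1/729$.

Repeat the query $N$ times, average the first coordinate, and invert $\phi$ on $[0,\infty)$. The inverse is 2-Lipschitz. By faithfulness, this estimates $g$ within $6\sigma/\sqrt N$ with probability at least $1/2$. The estimate is a function of $(S,M,u,x)$.

Let $g'$ be a conditionally independent replica of $g$ given these variables. By Jensen's inequality, $|g-g'|\le12\sigma/\sqrt N$ with probability at least $1/4$.

Average Lemma 4, with $d'=d$, over $\xi\sim\mathcal N(0,N/\sigma^2)$. This gives
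$$\tfrac14e^{-72}\le\mathbb E\,e^{-N(g-g')^2/(2\sigma^2)}\le\mathbb E\,\Gamma(\xi)\le C\,2^R\sigma/\sqrt N+Ce^{-cd/(R+2)} .$$
The last term tends to zero as $d$ grows, so $2^R\ge c\sqrt N/\sigma$. $\square$

## C DETERMINISTIC STORAGE AND SPECIFIC ACTIVATIONS

### C.1 PROOF OF PROPOSITION 3

The spectral unit ball has an $\eta$-net of size at most $(3/\eta)^{d^2}$. Replacing each matrix by a net point changes $f$ by at most $C\eta\sqrt d$. The KL argument of Appendix A.4 shows that $\eta=c\sigma\varepsilon/\sqrt{Nd}$ is faithful. This proves the upper bound.

For the lower bound, a volume comparison gives two matrices in the unit ball with the same stored string and $\|W-W'\|\ge2^{-R-1}$. Let $x/\sqrt d$ and $u$ be top right and left singular vectors of $W-W'$. Let $U$ have the single nonzero row $u^\top$, and put $b=-UW'x$.

As $\phi$ rises, the two network outputs differ by at least $2^{-R-2}\sqrt d$. The decoder behaves identically for both matrices, so their laws of $N$ repeated answers are within $2\varepsilon$. For Gaussian laws this requires $2^{-R}\sqrt{Nd}/\sigma\le C\varepsilon$. $\square$

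### C.2 PROOF OF COROLLARY 4

When $\phi''$ is a finite measure, integrating by parts twice gives
$$\phi*\psi_\omega(0)=-\frac1{2\pi}\int\frac{\widehat{\phi''}(\xi)}{\xi^2}\,\hat\psi_\omega(\xi)\,d\xi .\tag{11}$$

**(a)** The upper bound is Theorem 1 with $a=1$.

The logistic density has Fourier transform $F(\xi)=\pi\xi/\sinh(\pi\xi)$. For $\phi(z)=z/(1+e^{-z})$, it follows that
$$\widehat{\phi''}(\xi)=F(\xi)-\xi F'(\xi)=\frac{\pi^2\xi^2\cosh\pi\xi}{\sinh^2\pi\xi}\ge\xi^2e^{-\pi|\xi|}.$$
By (11), $\beta(\omega)\ge ce^{-4\pi\omega}$ for $\omega\ge1$.

Take $\omega=\ln(d/\varepsilon)/200$. The right side of (5) is at most $2\varepsilon d^{-1/14}$, and $4\pi/200<1/14$. So (5) holds for large $d$. The two parts of Theorem 2 give
$$4^{R^*}\ge c\max\big\{\ln^2(d/\varepsilon)/L,\ N/\sigma^2\big\}.$$
If $\ln(d/\varepsilon)\ge L/2$, the first term is at least $L/4$. Otherwise $N/\sigma^2\ge e^{L/2}\ge L$. In both cases $4^{R^*}\ge c(N/\sigma^2+L)$.

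**(b)** For ReLU, $\widehat{\phi''}=1$, so (11) gives $\beta(\omega)\ge c/\omega$. Condition (5) then holds with $\omega=c'\sqrt{Nd}/(\sigma\varepsilon L^3)$ for a small constant $c'$. Apply Theorem 2(i) and Proposition 3.

**(c)** The lower bound is trivial if the bandwidth is 1. Otherwise, half the bandwidth is a value of $\omega$ satisfying (5).

For the upper bound, put $\delta=\varepsilon/(L^2\sqrt d)$ and $\omega=\Omega(\delta)$. Then
$$\|\phi-\phi*v_\omega\|_\infty\le\sum_{j\ge0}\min\{\delta,C2^{-j}\}\le C\delta L\le c\sigma\varepsilon/\sqrt{Nd}$$
for large $d$. The function $\phi*v_\omega$ is entire. On $|\operatorname{Im}z|<1/\omega$, its derivative is bounded by
$$\Lambda\sup_{|y|\le1}\|v(\cdot+iy)\|_1\le C .$$
Apply Theorem 1 with $a=1/\omega$.

Finally, ELU equals $z$ for $z\ge0$ and $e^z-1$ for $z<0$. Its derivative is Lipschitz and $\psi_\omega$ annihilates affine functions, so $\beta(\omega)\le C\omega^{-2}$.

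Let $h(z)=\min\{z,0\}^2/2$. Dominated convergence gives
$$\omega^2(\phi*\psi_\omega)(z/\omega)\to(h*\psi_1)(z).$$
The limit is not identically zero, since its third derivative is $-\psi_1$. Thus $\beta(\omega)=\Theta(\omega^{-2})$ for large $\omega$, and $\Omega(\delta)=\Theta(\delta^{-1/2})$. $\square$

## D LIMITATIONS

Our results count stored weight bits. They do not bound arithmetic precision or the length of the seed. The guarantee averages over the seed and covers $N$ evaluations in total, so it does not apply to an observer who learns the seed or sees more outputs.

Every evaluation must be followed by Gaussian noise. Deterministic samplers, including the default sampler of [DB], are not covered, and we make no claim about reproducing the same image. Applying a network to several tokens counts as several evaluations. The additive constants grow with depth, so the theorems do not certify FP8 for any existing model.

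The lower bounds use a query-supplied key matrix, and networks without one may admit better codes. We do not prove that the doubly logarithmic term is necessary for GELU. For SiLU with growing $N$ and constant $\sigma$, the gap between $N+L$ and $NL$ inside the logarithm remains open.
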